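# Honest confidence sets for latent treatment-effect laws from duplicate measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies confidence sets for the distribution of the conditional average treatment effect over a hidden confounder. It shows that coverage needs no completeness condition, rank margin, or bound on the number of latent classes when one proxy and a bounded outcome are each measured twice. Given the confounder, the duplicates must be independent, with a common law for the proxy and a common mean for the outcome, and treatment must be ignorable with a known overlap bound. The confounder and the measurement mechanism are otherwise arbitrary. A semidefinite program then gives a finite-sample confidence set. Its Wasserstein diameter tends to zero whenever the true proxy features happen to be complete.

The diameter is of order $n^{-1/4}$ when the true law has finitely many classes and full-rank features. For a smooth law with a confounder on the circle and an unknown additive error of order $a>1$, a second set with the same coverage, tuned using $a$ and a derivative bound, has diameter of order $n^{-1/(4a+3)}$. Both rates are optimal at each fixed interior law with binary outcomes, the second provided that the effect is nonconstant and the error density is positive. If either duplication is dropped, there are full-rank laws at which no honest set shrinks.

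## 1 Introduction

Proxy methods use noisy measurements of a hidden confounder $U$ to recover causal quantities [Miao et al., 2018]. Recent work extends them from average effects to the latent effect law

$$\nu_P=\mathrm{Law}\{\tau(U)\},\qquad \tau(U)=E[Y(1)-Y(0)\mid U],$$

which records how much of the population benefits or is harmed, and by how much [Deaner, 2023, Mazaheri et al., 2025, Virk et al., 2026].

CausalSmith [2026] constructs confidence sets for $\nu_P$ with root-$n$ diameter in the one-Wasserstein distance $W_1$, uniformly over collisions among class effects. Coverage requires the analyst to supply the number of latent classes, a floor on their masses, and a singular-value margin for the proxies. These are statements about a variable that is never seen, and that paper leaves open how to select or check them. The present paper asks whether informative inference is possible when no restriction of this kind is imposed.

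In the usual two-proxy experiment the answer is negative. At a binary-outcome law whose proxies have room for one more class, no set can both shrink and remain valid over unknown class numbers and margins (Theorem 6). The answer changes when the proxy and the outcome are each measured twice. Suppose the duplicates $X_1,X_2$ and $Y_1,Y_2$ are conditionally independent parallel measurements, outcomes are bounded, and overlap is known. Then the mean squared error of any proposed bridge function, measured in the latent space, is an observable moment. The data can therefore confirm the consequences of completeness that the analysis needs.

The first main result turns such errors into a Wasserstein bound. Theorem 1 takes a chain of $N$ approximate bridge functions with observable residual size $R$. It determines $\nu_P$ to accuracy of order $1/N+R$, with a constant that depends only on overlap. As a consequence, a complete true law has its effect law identified against every competitor in the duplicate model, including incomplete ones (Theorem 2).

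Two confidence sets follow, and both have finite-sample coverage over the whole duplicate model. The first is a semidefinite relaxation that needs no tuning beyond a choice of features (Theorem 3). It shrinks at every complete law, and at rate $n^{-1/4}$ at full-rank finite-class laws, regardless of class masses and effect gaps. The second certifies an arbitrary fitted chain on held-out data (Theorem 4). With a suitably tuned convex fit, it attains $n^{-1/(4a+3)}$ at smooth laws with a scalar confounder and an unknown additive error whose Fourier coefficients decay with exponent $a>1$.

Theorem 5 shows that neither rate can be improved. These two lower bounds hold at each fixed law satisfying the stated interiority and nondegeneracy conditions, so they apply even to a procedure designed for that law.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 give the stability results and the confidence sets. Section 6 gives the converses and Section 7 discusses limitations. Proofs are in the appendices.

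## 2 Related work

Identification arguments based on proxies usually restrict every candidate model by completeness or by the existence of bridge functions [Hu and Schennach, 2008, Miao et al., 2018, Deaner, 2023]. Completeness is untestable in general even for observed variables [Canay et al., 2013], although Freyberger [2017] tests a quantitative version in instrumental-variable models. Smucler et al. [2025] show that uniformly valid proximal confidence sets must be large at some laws. Ghassami et al. [2023] bound mean effects without completeness. Duplicate measurements are a classical tool under additive errors [Li and Vuong, 1998]. Here additivity is used only to evaluate a rate.

The closest work on the target is that of Mazaheri et al. [2025], Virk et al. [2026], and CausalSmith [2026]. The chains of Section 4 adapt the moment recursion of Mazaheri et al. to powers of a function of modulus one, which prevents errors from growing geometrically.

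The closest work on the mechanism is that of Vandermeulen and Scott [2019] and Lee and Weidner [2026]. The former show that a finite mixture with linearly independent components is determined, among mixtures of any order, by groups of four conditionally i.i.d. observations. The latter use pairs with a common observed covariate to obtain bounds that are valid for any reference propensity and tight for the correct one.

| result | data | restriction on competing models | conclusion |
|---|---|---|---|
| Vandermeulen and Scott [2019] | four replicates | finite mixtures of any order | population uniqueness for linearly independent components |
| Lee and Weidner [2026] | groups sharing observed covariates | unconfoundedness, bounded outcomes | bounds and intervals for mean effects |
| Virk et al. [2026] | two proxies, one outcome | known $k$, full rank, separated effects | root-$n$ estimation of effects and masses |
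| CausalSmith [2026] | two proxies, one outcome | known $k$, known mass and rank margins | root-$n$ confidence sets for $\nu_P$ |
| this paper | duplicate proxy and outcome | Assumptions 1 and 2 below | honest sets for $\nu_P$, with the rates of Theorems 3–5 |

Several tools are borrowed. Certifying spectral quantities through computable residuals is standard in numerical analysis [Colbrook and Townsend, 2024]. Inverting a confidence region for the observed law over all mixing distributions follows Ignatiadis and Wager [2022]. The exponent $1/4$ comes from splitting a mixture component, as in Chen [1995]. The continuous lower bound uses a frequency-domain form of the IMS localization formula [Cycon et al., 1987].

## 3 Setup and assumptions

The sample consists of $n$ independent copies of $O=(T,X_1,X_2,Y_1,Y_2)$. Treatment is binary, the proxies lie in a standard Borel space $\mathcal X$, and $Y_j=Y_j(T)$ with $Y_j(t)\in[0,1]$. The confounder $U$ lies in an arbitrary standard Borel space, which may vary with the law.

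**Assumption 1** (Duplicate measurements). *Given $U$, the five elements $T$, $X_1$, $X_2$, $(Y_1(0),Y_1(1))$, and $(Y_2(0),Y_2(1))$ are mutually independent. The two proxies have the same conditional law, and*
$$E[Y_1(t)\mid U]=E[Y_2(t)\mid U]=:\mu_t,\qquad t\in\{0,1\}.$$

**Assumption 2** (Overlap). *For a known $\pi_0\in(0,1/2]$ and both $t$, $e_t:=P(T=t\mid U)\ge\pi_0$ almost surely.*

Two baseline and two follow-up readings on one subject are an example. Two members sampled from a cluster that is treated as a whole are another. Observed covariates can be appended to $U$ and to both proxies.

**Definition 1** (Model and honesty). *The duplicate model $\mathcal D$ consists of all laws satisfying Assumptions 1 and 2. The target $\nu_P$ is the law of $\tau=\mu_1-\mu_0$. A confidence set is honest over a class if it covers the target with probability at least $1-\alpha$ under every law in that class.*

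Write $Bh=E[h(X_1)\mid U]$. Conditioning on $U$ shows that, for bounded complex functions $q$ and $s$,

$$E\Big[\mathbf 1\{T=t\}\,\big(q(X_1)-Y_1s(X_1)\big)\,\overline{\big(q(X_2)-Y_2s(X_2)\big)}\Big]=E\big[e_t\,|Bq-\mu_tBs|^2\big].\tag{1}$$

The left side is observable. The right side is the latent squared error of the bridge equation $Bq=\mu_tBs$.

**Definition 2** (Features and summary). *Fix a separable real Hilbert space $\mathcal H$, a measurable map $\varphi:\mathcal X\to\mathcal H$ with $\|\varphi\|\le L$, and a unit vector $\iota$ with $\langle\iota,\varphi\rangle\equiv1$. Identify $h\in\mathcal H$ with the function $\langle h,\varphi(\cdot)\rangle$, and extend linearly to complex $h$. Put $b=E[\varphi(X_1)\mid U]$ and $\Psi_j=(\varphi(X_j),Y_j\varphi(X_j))$. The summary $G=(G_0,G_1)$ is*

$$G_t=E[\mathbf 1\{T=t\}\Psi_1\Psi_2^\top]=E[A_t\otimes bb^\top],\qquad A_t=e_t\begin{pmatrix}1&\mu_t\\ \mu_t&\mu_t^2\end{pmatrix}.\tag{2}$$

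*Its sample version is $\widehat G$, and $d(G,G')=\max_t\|G_t-G_t'\|_{\rm op}$.*

The next conditions describe true laws at which the confidence sets are small. Coverage never uses them.

**Definition 3** (Favorable laws). *A law $P\in\mathcal D$ is:*

- ***Complete*** *if $\{Bh:h\in\mathcal H\}$ is dense in $L^2(P_U)$.*
- ***Finite-class with margin $\sigma\in(0,1]$*** *if $U\in\{1,\dots,k\}$ and the matrix with columns $b(1),\dots,b(k)$ has $k$th singular value at least $\sigma$.*
- ***Regular of order $a>1$*** *if $U$ and $X_j$ lie on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, $U$ has a positive $C^\infty$ density $p$, the functions $e_t$ and $\mu_t$ are $C^\infty$, and $X_j$ has conditional density $\kappa(\cdot-U)$ with $|\widehat\kappa(j)|\asymp(1+|j|)^{-a}$.*

When the feature functions are dense in $L^2(P_{X_1})$, the first condition is the usual one: $E[f(U)\mid X_1]=0$ forces $f=0$ for square-integrable $f$. Densities and Fourier coefficients on $\mathbb T$ refer to the uniform probability measure. Wrapped Laplace error has order two.

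## 4 Main results: residual certificates and law stability

Put $\theta(x)=2\arctan x$ and

$$z=e^{i\theta(\tau)}=\frac{1+i\tau}{1-i\tau},\qquad\text{so that}\qquad z^m-z^{m-1}=i(\mu_1-\mu_0)(z^{m-1}+z^m).\tag{3}$$

This recursion is linear in $\mu_0$ and $\mu_1$, so (1) can check each of its steps.

**Definition 4** (Chain). *A chain of length $N$ is a family of bounded complex functions $q_{t,m}$ on $\mathcal X$, for $t\in\{0,1\}$ and $1\le m\le N$. It determines*
$$h_0=1,\qquad h_m=h_{m-1}+i(q_{1,m}-q_{0,m}),\qquad s_m=h_{m-1}+h_m.$$
*Its residual size $R_P\ge0$ is given by*
$$R_P^2=\sum_{m=1}^N\frac N{m^2}\sum_{t=0}^1E_P\big[e_t\,|Bq_{t,m}-\mu_tBs_m|^2\big].$$

If $Bq_{t,m}=\mu_t(z^{m-1}+z^m)$ for all $t$ and $m$, then (3) gives $Bh_m=z^m$ and $R_P=0$. Such a chain need not exist.

Let $\mathcal F_N$ be the set of 1-Lipschitz real trigonometric polynomials
$$F(y)=c_0+2\,\mathrm{Re}\sum_{l=1}^Nc_le^{ily}.$$

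**Theorem 1** (Residual certificate). *For any laws $\nu,\xi$ on $[-1,1]$,*
$$W_1(\nu,\xi)\le\frac{10}N+\sup_{F\in\mathcal F_N}\Big|\int F\circ\theta\;d(\nu-\xi)\Big|.\tag{4}$$
*For every $P\in\mathcal D$, every chain of length $N$, and every $F\in\mathcal F_N$,*
$$\Big|\int F\circ\theta\;d\nu_P-c_0-2\,\mathrm{Re}\sum_{l=1}^Nc_l\,E_P[Bh_l]\Big|\le\frac{13\,R_P}{\sqrt{\pi_0}}.\tag{5}$$

Both $E_P[Bh_l]=E_P[h_l(X_1)]$ and $R_P^2$ are means of observed variables. The constants do not depend on the latent space.

For computation it is useful to enlarge the set of competitors.

**Definition 5** (Configurations and modulus). *A configuration $Q$ is any law of $(e_1,\mu_0,\mu_1,b)\in[\pi_0,1-\pi_0]\times[0,1]^2\times\mathcal H$ with $\langle\iota,b\rangle=1$ and $E\|b\|^2<\infty$. Put $e_0=1-e_1$ and $Bh=\langle h,b\rangle$. Define $G(Q)$ by the last expectation in (2), and let $\nu_Q$ be the law of $\mu_1-\mu_0$. The modulus at $P$ is*
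$$\omega_P(\varepsilon)=\sup\{W_1(\nu_P,\nu_Q):Q\text{ a configuration},\ d(G(Q),G(P))\le\varepsilon\}.$$

Every law in $\mathcal D$ induces a configuration with the same summary and the same effect law.

**Theorem 2** (Stability against all competitors). *Let $P\in\mathcal D$.*

- ***(Complete laws.)*** *If $P$ is complete, then $\omega_P(\varepsilon)\to0$ as $\varepsilon\to0$. In particular, every law in $\mathcal D$ with the same observed distribution has effect law $\nu_P$.*
- ***(Finite-class laws.)*** *If $P$ has $k$ classes and margin $\sigma$, then $\omega_P(\varepsilon)\le10\,k\sigma^{-1}\sqrt{\varepsilon/\pi_0}$.*

Only one of the two laws being compared is restricted. This is what allows the favorable conditions to be dropped from the coverage statement.

## 5 Confidence sets

Put $\varepsilon_{n,\alpha}=2L^2\{1+\sqrt{2\log(1/\alpha)}\}/\sqrt n$.

**Algorithm 1** (Semidefinite confidence set $\mathcal C_{n,\alpha}$)

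1. Place a product grid of mesh at most $n^{-1/2}$ on $[\pi_0,1-\pi_0]\times[0,1]^2$. Each grid point $\vartheta=(e_1,\mu_0,\mu_1)$ determines $A_t(\vartheta)$ and $\tau(\vartheta)$.
2. Let $\mathcal H_n$ be the span of $\iota$ and the observed feature vectors. Call a family of positive semidefinite operators $(\Sigma_\vartheta)$ on $\mathcal H_n$ feasible if
$$\sum_\vartheta\langle\iota,\Sigma_\vartheta\iota\rangle=1,\qquad\Big\|\sum_\vartheta A_t(\vartheta)\otimes\Sigma_\vartheta-\widehat G_t\Big\|_{\rm op}\le4\varepsilon_{n,\alpha}\quad(t=0,1).$$
3. Output all laws within $W_1$ distance $2/\sqrt n$ of $\nu_\Sigma=\sum_\vartheta\langle\iota,\Sigma_\vartheta\iota\rangle\delta_{\tau(\vartheta)}$ for some feasible family.

The constraints form a semidefinite program with $O(n^{3/2})$ blocks of order at most $2n+1$.

**Theorem 3** (Honest semidefinite confidence set). *For every $n$ and $\alpha\in(0,1)$, $\mathcal C_{n,\alpha}$ is honest over $\mathcal D$.*

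- ***(Consistency.)*** *At every complete law, its $W_1$ diameter tends to zero in probability.*
- ***(Finite-class rate.)*** *At a law with $k$ classes and margin $\sigma$, with probability at least $1-\alpha$, every $\xi\in\mathcal C_{n,\alpha}$ satisfies*
$$W_1(\xi,\nu_P)\le\rho_n:=26\,k\sigma^{-1}\sqrt{\varepsilon_{n,\alpha}/\pi_0}=O(n^{-1/4}).$$
- ***(Mean and mass reports.)*** *On the same event, the mean of $\xi$ is within $\rho_n$ of the average effect. If $x$ is at distance at least $g$ from the support of $\nu_P$, then $|\xi(-\infty,x]-\nu_P(-\infty,x]|\le\min\{1,\rho_n/g\}$.*

The second procedure splits the sample. It has to control only the single residual sum $R_P^2$, which leads to the sharp rate for a continuous confounder.

**Algorithm 2** (Certified confidence set $\mathcal C^{\rm cert}_{n,\alpha}$)

1. Hold out $n'=\lfloor n/2\rfloor\ge2$ records. Fit a chain of length $N$ to the other records by any measurable rule.
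2. On each held-out record compute $V=(h_m(X_1)/m)_{m\le N}$ and
$$S=\sum_{m=1}^N\frac N{m^2}\,\mathrm{Re}\Big[\big(q_{T,m}(X_1)-Y_1s_m(X_1)\big)\overline{\big(q_{T,m}(X_2)-Y_2s_m(X_2)\big)}\Big].$$
Let $S_\infty$ and $V_\infty$ be the suprema of $|S|$ and $\|V\|$ over the record space. Let $\bar S$ and $\widehat v$ be the held-out mean and unbiased sample variance of $S$, and let $\widehat h_l$ be the held-out mean of $h_l(X_1)$.
3. Set
$$\widehat R^2=\Big(\bar S+\sqrt{\frac{2\widehat v\log(4/\alpha)}{n'}}+\frac{14S_\infty\log(4/\alpha)}{3(n'-1)}\Big)_+,\qquad\Delta=\frac{13\widehat R}{\sqrt{\pi_0}}+\frac{2V_\infty}{\sqrt{n'\alpha}}.$$
4. Output all laws $\xi$ on $[-1,1]$ such that $|\int F\circ\theta\,d\xi-c_0-2\,\mathrm{Re}\sum_lc_l\widehat h_l|\le\Delta$ for every $F\in\mathcal F_N$.

**Algorithm 3** (Convex chain fit on the circle)

The inputs are $a>1$ and $\Lambda>0$. Put $N=\lceil n^{1/(4a+3)}\rceil$ and $M=\lceil4\Lambda+1\rceil N$.

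1. Consider chains of trigonometric polynomials of degree at most $M$. Encode a chain by the matrix $\Theta$ whose $m$th column lists the Fourier coefficients of $(\sqrt N/m)(q_{0,m},q_{1,m},s_m)$.
2. Let $\widehat\Gamma$ map a triple $(q_0,q_1,s)$ to the fitting-sample averages of
$$\mathbf 1\{T=t\}\big(q_t(X_1)-Y_1s(X_1)\big)e^{-ijX_2},\qquad t\in\{0,1\},\ |j|\le2M.$$
3. Minimize $\|\widehat\Gamma\Theta\|_F+Nn^{-1/2}\|\Theta\|_{\rm op}$ over these chains. Break ties by the smallest Frobenius norm.

**Theorem 4** (Certified set and continuous rate). *For any fitting rule, $\mathcal C^{\rm cert}_{n,\alpha}$ is honest over $\mathcal D$ and has $W_1$ diameter at most $10/N+2\Delta$. If $P$ is regular of order $a$, $\sup|\tau'|\le\Lambda$, and the chain comes from Algorithm 3, then*
$$\mathrm{diam}_{W_1}\,\mathcal C^{\rm cert}_{n,\alpha}=O_P\big(n^{-1/(4a+3)}\big).$$

The fit does not use the error density. Wrong values of $a$ or $\Lambda$ can enlarge the set but cannot reduce its coverage below $1-\alpha$.

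## 6 Lower bounds and sharp rates

Fix $\alpha<1/3$. Call $P\in\mathcal D$ *interior* if its outcomes are binary and, for some $c_*>0$ and both $t$, $c_*\le\mu_t\le1-c_*$ and $e_t\ge\pi_0+c_*$ almost surely.

**Theorem 5** (Matching lower bounds). *In each case below there is $c>0$ such that, for every $n$ and every procedure honest over $\mathcal D$, the stated bound holds with $P$-probability at least $1-3\alpha$.*

- ***(Effect law.)*** *At every interior $P$, a set for $\nu_P$ has $W_1$ diameter at least $cn^{-1/4}$.*
- ***(Average effect.)*** *At every interior $P$, an interval for $E\tau$ has length at least $cn^{-1/4}$.*
- ***(Harmed share.)*** *Let $\pi_0\le1/4$, $\mathcal X=\{-1,1\}$, and $\varphi(x)=(1,x)$. For each $0<g\le1/8$ there is a two-class law $P$, with margin $1/3$ and effects $\pm g$, at which an interval for $\nu_P(-\infty,0]$ has length at least $c\min\{1,(n^{1/4}g)^{-1}\}$. Here $c$ depends only on $\alpha$.*
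- ***(Continuous confounder.)*** *At every interior $P$ that is regular of order $a>1$, with $\inf\kappa>0$ and nonconstant $\tau$, a set for $\nu_P$ has $W_1$ diameter at least $cn^{-1/(4a+3)}$.*

At a finite-class law with finite-dimensional features and $k\ge2$, the record $(T,\varphi(X_1),\varphi(X_2),Y_1)$ fits the model of CausalSmith [2026]. Root-$n$ sets are therefore available if the constants of that model are supplied. The change from $n^{-1/2}$ to $n^{-1/4}$ is the exact cost, in rate, of dropping those restrictions.

For the last result, let $\mathcal M_\cup$ be the union of the model classes of CausalSmith [2026] over all class numbers and margins, with proxy dimensions $d_x,d_z$ fixed. Its laws have a bounded record $(T,X,Z,Y)$ and finitely many classes, and they satisfy
$$Z\perp(X,Y)\mid(T,U),\qquad X\perp(Y,T)\mid U,\qquad Y(t)\perp T\mid U.$$
The first coordinate of $X$ is one, all class-arm probabilities are positive, and the matrices $(E[X\mid U=u])_u$ and $(E[Z\mid U=u,T=t])_u$ have full column rank.

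**Theorem 6** (Both duplications are needed). *In each case below there is $c>0$ such that, for every $n$, every honest set for $\nu_P$ has $W_1$ diameter at least $c$ with $P$-probability at least $1-3\alpha$.*

- ***(One outcome.)*** *Honesty is over $\mathcal M_\cup$. The law $P\in\mathcal M_\cup$ has binary outcomes, $k<\min(d_x,d_z)$ classes, and $0<\mu_1(u_0)<1$ for some class $u_0$.*
- ***(Unrelated proxies.)*** *Honesty is over the enlargement of $\mathcal D$ in which $X_1$ and $X_2$ may have different conditional laws. The law $P\in\mathcal D$ is interior, and $\mathrm{Var}(\mu_1\mid X_1,X_2,T=1)$ is not almost surely zero.*

## 7 Discussion, extensions, and open questions

In the duplicate design, completeness affects the width of a confidence set and has no bearing on its validity. Assumptions 1 and 2 remain substantive. In particular, $U$ must contain everything that makes the two outcome readings dependent. If the proxy misses part of that variation, the sets still cover but need not shrink.

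A single outcome reading is the special case $Y_1=Y_2$ in which $U$ contains both potential outcomes. The target is then the law of the unit-level effect. Theorem 3 applies, with Assumptions 1 and 2 and completeness all read relative to this larger $U$.

### 7.1 Open questions

The sharp continuous rate is proved only for a scalar confounder with smooth structural functions and additive error, and the procedure attaining it is tuned with $a$ and $\Lambda$. Sharp rates in higher dimension, and adaptation to $a$ without loss, are not settled here. Completeness is shown to be sufficient for the sets to shrink. An exact description of the laws at which they do so remains open.

# Appendices

## A Concentration, testing, and composition

**Lemma 1** (Summary concentration). *For $P\in\mathcal D$, $d(\widehat G,G(P))\le\varepsilon_{n,\alpha}$ with probability at least $1-\alpha$.*

*Proof.* Each record contributes to $(\widehat G_0,\widehat G_1)$ a summand of joint Hilbert–Schmidt norm at most $2L^2$. The joint Hilbert–Schmidt error therefore has mean at most $2L^2/\sqrt n$, and it changes by at most $4L^2/n$ when one record is replaced. By the bounded-differences inequality [McDiarmid, 1989], it exceeds its mean by $x$ with probability at most $\exp(-nx^2/(8L^4))$. This norm dominates $d$. ∎

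**Lemma 2** (Two-point bound). *Suppose a set is honest at $P$ and $Q$, whose $n$-sample observed laws are within total variation $\alpha$. Then it contains both targets with $P$-probability at least $1-3\alpha$. The total variation condition holds if the one-record laws satisfy $\chi^2(Q_O\|P_O)\le\alpha^2/n$.*

*Proof.* Under $P$, the two coverage events fail with probabilities at most $\alpha$ and $2\alpha$. The last claim follows from $\mathrm{KL}\le\chi^2$, additivity of KL, and Pinsker's inequality. ∎

**Lemma 3** (Composition). *If $y:\mathbb T\to[-\pi/2,\pi/2]$ is $C^\infty$, then $K\mapsto K\circ y$ is bounded on the Sobolev space $H^a(\mathbb T)$ for every real $a\ge1$.*

*Proof.* Take finitely many points at which $y$ has the same value. By Rolle's theorem, $y'$ vanishes between each of them and the next in cyclic order. The values of $|y'|$ at these points therefore sum to at most the total variation of $y'$. The area formula now gives
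$$\int|f(y(u))|^2y'(u)^2\,du\le C\|f\|_{L^2}^2.$$
For an integer $J\ge1$, the $J$th derivative of $K\circ y$ is $K^{(J)}(y)(y')^J$ plus smooth multiples of $K^{(j)}(y)$ with $j<J$. The display bounds the first term in $L^2$. The other terms, and $K\circ y$ itself, are bounded through $\|K^{(j)}\|_\infty\le C\|K\|_{H^J}$. Interpolation between integer orders gives the general case. ∎

## B Proofs of the main results

### Proof of Theorem 1

1. *Approximation.* Let $f$ be 1-Lipschitz on $[-1,1]$. Put $F_0(y)=f(\tan(y/2))$ for $|y|\le\pi/2$, and extend by $F_0(\pi-y)=F_0(y)$ and periodicity. Then $F_0$ is 1-Lipschitz and $f=F_0\circ\theta$.

   Let $J$ be the Fejér–Korovkin kernel, the probability density on $[-\pi,\pi]$ proportional to $|\sum_{j=0}^N\sin\frac{(j+1)\pi}{N+2}e^{ijv}|^2$. It has degree $N$, and $\int\cos v\,J(v)\,dv=\cos\frac\pi{N+2}$ [Korovkin, 1960]. Hence
$$\int|v|J(v)\,dv\le\pi\Big(\int\sin^2(v/2)J(v)\,dv\Big)^{1/2}=\pi\sin\frac\pi{2N+4}\le\frac5N.$$
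   Thus $F_0*J$ belongs to $\mathcal F_N$ and is uniformly within $5/N$ of $F_0$. Kantorovich–Rubinstein duality gives (4).

2. *Error propagation.* Put $r_{t,m}=Bq_{t,m}-\mu_tBs_m$. Applying $B$ to the chain recursion gives
$$Bh_m=z\,Bh_{m-1}+\varrho_m,\qquad\varrho_m=\frac{i(r_{1,m}-r_{0,m})}{1-i\tau}.$$
   By Cauchy–Schwarz and overlap, $|\varrho_m|^2\le(2/\pi_0)\sum_te_t|r_{t,m}|^2$. Since $Bh_0=1$, iteration gives $Bh_l-z^l=\sum_{m\le l}z^{l-m}\varrho_m$. Therefore
$$\sum_{l=1}^Nc_l(Bh_l-z^l)=\sum_{m=1}^N\varrho_mC_m(z),\qquad C_m(z)=\sum_{l=m}^Nc_lz^{l-m}.\tag{6}$$

3. *A uniform bound on the tails $C_m$.* Fix $z=e^{iy}$ and put
$$D(v)=\frac{F(y+v)-F(y)}{e^{iv}-1}.$$
   A frequency $l\ge1$ of $F$ contributes $c_lz^l\sum_{j=0}^{l-1}e^{ijv}$ to $D$. Negative frequencies of $F$ contribute only negative frequencies. Hence $|C_m(z)|=|\widehat D(m-1)|$.

   For $|v|\le\pi$ we have $|e^{iv}-1|\ge2|v|/\pi$. Since $F$ is 1-Lipschitz,
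$$|D(v)|\le\frac\pi2,\qquad|D'(v)|\le\frac{1+|D(v)|}{|e^{iv}-1|}\le\frac{4.1}{|v|}.$$
   For $\eta>0$ it follows that
$$|D(v+\eta/2)-D(v-\eta/2)|\le\min\Big\{\pi,\frac{4.1\eta}{(|v|-\eta/2)_+}\Big\}.$$
   The mean square of the right side over $[-\pi,\pi]$ is at most $(\pi^2+16.4\pi)\eta/(2\pi)\le10\eta$. Parseval's identity gives $\sum_j4\sin^2(j\eta/2)|\widehat D(j)|^2\le10\eta$.

   Take $\eta=\pi/N$ and use $\sin(j\pi/(2N))\ge j/N$ for $0\le j\le N$. This yields $\sum_{j=0}^{N-1}j^2|\widehat D(j)|^2\le8N$. Since also $\sum_j|\widehat D(j)|^2\le\pi^2/4$,
$$\Big(\sum_{m=1}^Nm^2|C_m(z)|^2\Big)^{1/2}\le\sqrt{8N}+\frac\pi2\le4.5\sqrt N.$$

4. *Conclusion.* By (6), step 3, and Cauchy–Schwarz, the left side of (5) is at most
$$2\cdot4.5\,\Big(\sum_m\frac N{m^2}E|\varrho_m|^2\Big)^{1/2}\le9\sqrt{2/\pi_0}\,R_P\le\frac{13R_P}{\sqrt{\pi_0}}.\qquad∎$$

The proof uses only linearity of $B$, the identity $B1=1$, and overlap. Thus (5) also holds for configurations, with chains in the complexification of $\mathcal H$ and $h_0=\iota$.

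### Proof of Theorem 2

1. *Transfer.* Let $Q$ be a configuration with $d(G(Q),G(P))\le\varepsilon$. By (2), $E[e_t|Bq-\mu_tBs|^2]$ is the Hermitian form of $G_t$ at $(q,-s)$. Also $E[Bh]=\sum_t\langle(h,0),G_t(\iota,0)\rangle$. Hence
$$E_Q\big[e_t|Bq-\mu_tBs|^2\big]\le E_P\big[e_t|Bq-\mu_tBs|^2\big]+\varepsilon(\|q\|^2+\|s\|^2),\tag{7}$$
$$|E_Q[Bh]-E_P[Bh]|\le2\varepsilon\|h\|.\tag{8}$$

2. *Complete laws.* Fix $N$ and $\delta>0$. The quantity $R_P$ is a continuous function of the elements $Bq_{t,m}\in L^2(P_U)$, and it vanishes when they equal $\mu_t(z^{m-1}+z^m)$. Completeness therefore supplies a chain in the complexification of $\mathcal H$ with $R_P\le\delta$.

   For this fixed chain, (7) gives $R_Q\le\delta+O(\sqrt\varepsilon)$, uniformly in $Q$. Apply (5) to both $P$ and $Q$, and then use (8), $|c_l|\le1$ for $l\ge1$, and (4). The result is
$$\limsup_{\varepsilon\to0}\omega_P(\varepsilon)\le\frac{10}N+\frac{26\delta}{\sqrt{\pi_0}}.$$
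   Both $N$ and $\delta$ were arbitrary.

3. *Finite-class laws.* Let $v_1,\dots,v_k$ be the basis dual to $b(1),\dots,b(k)$ in their span, so that $\|v_u\|\le1/\sigma$. Their sum is the projection of $\iota$ on that span. Add the remaining component of $\iota$ to $v_1$. Then
$$\sum_uv_u=\iota,\qquad\|v_u\|\le2/\sigma,\qquad Bv_u=\mathbf 1\{U=u\}\text{ under }P.$$
   Let $p_u$, $\mu_{tu}$, and $\tau_u$ be the class masses, means, and effects under $P$. Apply (7) with $(q,s)=(\mu_{tu}v_u,v_u)$, for which the $P$-term is zero. This gives $E_Q[e_t(\mu_t-\mu_{tu})^2(Bv_u)^2]\le8\varepsilon/\sigma^2$. By overlap,
$$E_Q\big[(\tau-\tau_u)^2(Bv_u)^2\big]\le\frac{32\varepsilon}{\pi_0\sigma^2}.$$
   Let $f$ be 1-Lipschitz with $f(0)=0$. Since $\sum_uBv_u=1$ under $Q$,
$$\int f\,d(\nu_Q-\nu_P)=\sum_uE_Q\big[(f(\tau)-f(\tau_u))Bv_u\big]+\sum_uf(\tau_u)\big(E_Q[Bv_u]-p_u\big).$$
   By the previous bound and (8), this is at most $k\sigma^{-1}(6\sqrt{\varepsilon/\pi_0}+4\varepsilon)$ in absolute value. The claim follows for $\varepsilon\le1$. For $\varepsilon>1$ it holds because $W_1\le2$. ∎

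### Proof of Theorem 3

Write $\varepsilon=\varepsilon_{n,\alpha}$.

1. *Coverage.* Round the true $(e_1,\mu_0,\mu_1)$ to a nearest grid point $\vartheta(U)$. Each entry of $A_t$ changes by at most $3/\sqrt n$, so $G_t$ changes by at most $6L^2/\sqrt n\le3\varepsilon$ in operator norm. The effect changes by at most $2/\sqrt n$.

   Let $\Pi$ be the projection onto $\mathcal H_n$, and put $\Sigma_\vartheta=\Pi\,E[\mathbf 1\{\vartheta(U)=\vartheta\}bb^\top]\,\Pi$. Compression by $\Pi$ fixes $\iota$ and $\widehat G_t$ and does not increase operator norms. This family is therefore feasible on the event of Lemma 1, and on that event $\nu_P\in\mathcal C_{n,\alpha}$.

2. *Feasible families are limits of configurations.* Take any feasible family. Mix it, with a small weight, with the family that spreads $\iota\iota^\top$ equally over the grid. All masses $w_\vartheta=\langle\iota,\Sigma_\vartheta\iota\rangle$ become positive, and the norm constraint holds with $5\varepsilon$.

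   Draw $\vartheta$ with probabilities $w_\vartheta$. Given $\vartheta$, draw a Gaussian $b$ with mean $m_\vartheta=\Sigma_\vartheta\iota/w_\vartheta$ and covariance $\Sigma_\vartheta/w_\vartheta-m_\vartheta m_\vartheta^\top$. This covariance is positive semidefinite by Cauchy–Schwarz, and $\langle\iota,b\rangle=1$ almost surely. The result is a configuration with summary $\sum_\vartheta A_t(\vartheta)\otimes\Sigma_\vartheta$ and effect law $\nu_\Sigma$.

   Letting the mixing weight tend to zero shows that, on every sample, each $\xi\in\mathcal C_{n,\alpha}$ satisfies
$$W_1(\xi,\nu_P)\le\omega_P\big(5\varepsilon+d(\widehat G,G(P))\big)+2/\sqrt n.$$

3. *Rates.* Lemma 1 and Theorem 2 now give consistency. They also give the finite-class bound, because $10\sqrt6\le25$ and $2/\sqrt n\le\sqrt{\varepsilon/\pi_0}$. The mean is the integral of a 1-Lipschitz function. Finally, any coupling of $\nu_P$ and $\xi$ moves mass at least $|\xi(-\infty,x]-\nu_P(-\infty,x]|$ over a distance of at least $g$. ∎

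### Proof of Theorem 4

1. *Coverage.* Condition on the fitted chain. By (1), $ES=R_P^2$. Theorem 4 of Maurer and Pontil [2009] concerns $n'$ i.i.d. variables in $[0,1]$ with unbiased sample variance $\widehat v$. It states that, with probability at least $1-\delta$, their expectation exceeds their average by at most
$$\sqrt{\frac{2\widehat v\log(2/\delta)}{n'}}+\frac{7\log(2/\delta)}{3(n'-1)}.$$
   Rescaling $S$ and taking $\delta=\alpha/2$ gives $R_P\le\widehat R$ with probability at least $1-\alpha/2$.

   By Chebyshev's inequality, the held-out mean of $V$ is within $V_\infty\sqrt{2/(n'\alpha)}$ of $EV$ with probability at least $1-\alpha/2$. Parseval's identity for $F'$ gives $\sum_ll^2|c_l|^2\le1/2$. So, on this event,
$$\Big|2\,\mathrm{Re}\sum_lc_l\big(\widehat h_l-E[Bh_l]\big)\Big|\le\frac{2V_\infty}{\sqrt{n'\alpha}}\qquad\text{for all }F\in\mathcal F_N.$$
   Coverage follows from (5), and the diameter bound follows from (4).

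In the remaining steps $P$ is regular, and constants may depend on $P$, $\Lambda$, $\pi_0$, and $\alpha$. We have $M\asymp N$ and $\sqrt n\asymp N^{2a+3/2}$. The symbol $O(N^{-\infty})$ means $O(N^{-\ell})$ for every $\ell$. Let $\Pi_M$ be the Fourier projection onto degrees at most $M$. It commutes with the convolution operator $B$, and $B^{-1}:H^a\to L^2$ is bounded.

2. *A comparison chain.* Put
$$q^*_{t,m}=\Pi_MB^{-1}\big[\mu_t(z^{m-1}+z^m)\big].$$
   By (3), $h^*_m=\Pi_MB^{-1}z^m$. Let $y=\theta\circ\tau$, so that $|y'|\le2\Lambda$. For $m\le N$ and $|j|>M$, the phase $my(u)-ju$ has derivative at least $|j|/2$ in absolute value, and its higher derivatives are $O(|j|)$. Repeated integration by parts shows that the $j$th Fourier coefficients of $z^m$ and $\mu_tz^m$ are $O(|j|^{-\ell})$ for every $\ell$, uniformly in $m\le N$. All residuals of this chain are therefore $O(N^{-\infty})$ in $L^2$.

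   Let $\Theta^*$ be its matrix. For $x\in\mathbb C^N$,
$$\Theta^*x=\Pi_MB^{-1}\big[(\mu_0,\mu_1,1)(1+z^{-1})\,K\circ y\big],\qquad K(v)=\sum_{m=1}^N\frac{\sqrt N}mx_me^{imv}.$$
   Since $a>1$, $\|K\|_{H^a}\lesssim N^{a-1/2}\|x\|$. Multiplication by a smooth function is bounded on $H^a$. Lemma 3 thus gives
$$\|\Theta^*\|_{\rm op}\lesssim N^{a-1/2}.\tag{9}$$

3. *Population moments control residuals.* Let $\Gamma=E\widehat\Gamma$. For a triple $x=(q_0,q_1,s)$ of degree at most $M$, put $r_t=Bq_t-\mu_tBs$. The $(t,j)$ coordinate of $\Gamma x$ is $\widehat\kappa(j)\,\widehat{(pe_tr_t)}(j)$. Hence $\|\Pi_{2M}(pe_tr_t)\|\lesssim N^a\|\Gamma x\|$.

   The function $pe_tr_t$ is a sum of two fixed smooth functions multiplied by polynomials of degree at most $M$. Its part above degree $2M$ therefore has norm $O(N^{-\infty})\|x\|$. Since $pe_t$ is bounded above and away from zero, every chain in Algorithm 3 satisfies
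$$R_P\lesssim N^a\|\Gamma\Theta\|_F+O(N^{-\infty})\|\Theta\|_F.\tag{10}$$
   The same coordinate formula gives $\|\Gamma\Theta^*\|_F=O(N^{-\infty})$.

4. *Sampling error of the fit.* For unit vectors $x$ and $x'$, $\langle x',\widehat\Gamma x\rangle$ is an average of i.i.d. terms bounded by $CN$. Their second moment is at most $C$, because $(X_1,X_2)$ has density at most $\|\kappa\|_\infty^2<\infty$. Apply Bernstein's inequality on $1/4$-nets of the two unit spheres, which have size $e^{CN}$. With probability tending to one,
$$\|\widehat\Gamma-\Gamma\|_{\rm op}\lesssim\sqrt{N/n}+N^2/n\lesssim\sqrt{N/n}.$$
   Since $\Theta$ has $N$ columns, it follows that $\|(\widehat\Gamma-\Gamma)\Theta\|_F\lesssim Nn^{-1/2}\|\Theta\|_{\rm op}$ for every chain. By (9), the objective at $\Theta^*$ is then $O(N^{a+1/2}n^{-1/2})$. The minimizer $\widehat\Theta$ consequently satisfies
$$\|\widehat\Theta\|_{\rm op}\lesssim N^{a-1/2},\qquad\|\Gamma\widehat\Theta\|_F\lesssim N^{a+1/2}n^{-1/2}.$$
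   By (10), the fitted chain has $R_P\lesssim N^{2a+1/2}n^{-1/2}\lesssim1/N$.

5. *Sampling error of the certificate.* Condition on a fit satisfying step 4. Given $(T,Y_1,Y_2)$, the statistic $S$ is the real part of a combination of four kernels, with coefficients in $[-1,1]$. Each kernel has the form
$$\sum_m\frac N{m^2}f_m(X_1)\overline{\tilde f_m(X_2)},\qquad f,\tilde f\in\{q_0,q_1,s\}.$$
   Its $L^2(\mathbb T^2)$ norm is the Frobenius norm of a block of the product of $\widehat\Theta$ with its adjoint. This is at most $\sqrt N\|\widehat\Theta\|_{\rm op}^2\lesssim N^{2a-1/2}$. Its supremum is at most $(2M+1)\|\widehat\Theta\|_{\rm op}^2\lesssim N^{2a}$. The bounded joint density of $(X_1,X_2)$ gives
$$\sqrt{ES^2/n'}\lesssim N^{-2},\qquad S_\infty/n'\lesssim N^{-2}.$$
   Chebyshev's and Markov's inequalities yield $\widehat R^2=R_P^2+O_P(N^{-2})=O_P(N^{-2})$.

   Finally, $2h_m=s_m+i(q_{1,m}-q_{0,m})$. So $V_\infty\lesssim\sqrt{M/N}\,\|\widehat\Theta\|_{\rm op}\lesssim N^{a-1/2}$, and $V_\infty/\sqrt{n'}\lesssim1/N$. Thus $\Delta=O_P(1/N)$. ∎

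### Proof of Theorem 5

Each part constructs an alternative $Q\in\mathcal D$ and applies Lemma 2. In every alternative, the potential outcomes are independent Bernoulli variables given the new confounder.

1. *Effect law.* Take $\delta\le c_*$ and an offset $o\in\{0,\delta/2\}$. Round $\tau(U)$ at random to an adjacent point $\tilde\tau$ of $o+\delta\mathbb Z$, in such a way that $E[\tilde\tau\mid U]=\tau(U)$. Use the confounder $(U,\tilde\tau)$ and the treated mean $\mu_0+\tilde\tau$. Keep everything else unchanged.

   Given $U$, only the law of $(Y_1,Y_2)$ in the treated arm changes. Its four cells were at least $c_*^2$, and each changes by $\mathrm{Var}(\tilde\tau\mid U)\le\delta^2/4$. By data processing, $\chi^2\le\delta^4/(4c_*^2)$.

   The two offsets give effect laws whose supports are at least $\delta/2$ apart. One of these laws is therefore at $W_1$ distance at least $\delta/4$ from $\nu_P$. Take $\delta$ to be a small multiple of $n^{-1/4}$.

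2. *Average effect.* Adjoin a sign $\zeta\in\{-1,1\}$ with
$$E[\zeta\mid U,T,X_1,X_2]=c_1\mathbf 1\{T=0\}.\tag{11}$$
   Conditioning on $\zeta$ multiplies the odds of $T=0$ by $1+c_1\zeta$. Overlap is therefore preserved for a small fixed $c_1>0$. Use the confounder $(U,\zeta)$ and the treated mean $\mu_1+\delta\zeta$.

   In the treated arm $\zeta$ is a fair sign, so the calculation in step 1 gives $\chi^2\le4\delta^4/c_*^2$. The average effect changes by $c_1\delta P(T=0)$. Again take $\delta$ to be a small multiple of $n^{-1/4}$.

3. *Harmed share.* Under $P$, let $U$ be a fair sign, with
$$e_1=\mu_0=\tfrac12,\qquad\mu_1=\tfrac12+gU,\qquad E[X_j\mid U]=U/4.$$
   For $0<\lambda\le1/4$ put $\lambda'=\sqrt{1-\lambda^2}$. Under $Q$, let $T$ be fair and let the confounder be a pair of signs $(u,\zeta)$. The pair is uniform given $T=1$, and it has probabilities $\{1+\lambda u/(2\lambda')-\zeta/2\}/4$ given $T=0$. Both propensities exceed $1/4$. Put
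$$E[X_j\mid u,\zeta]=v/4,\quad v=\lambda'u+\lambda\zeta,\qquad\mu_0=\tfrac12,\qquad\mu_1=\tfrac12+gu/\lambda'.$$
   In both arms $Ev=0$ and $Ev^2=1$, so the control arm has the same observed law as under $P$.

   Treated-arm cell probabilities are fixed linear combinations of $g^jE[v^l(u/\lambda')^j\mid T=1]$ with $0\le l,j\le2$. These agree with their values under $P$ for $j\le1$, and differ by $O(g^2\lambda^2)$ for $j=2$. All cells are bounded below under $P$, so $\chi^2\le Cg^4\lambda^4$ for an absolute constant $C$. The harmed share changes by $\lambda/(8\lambda')$. Take $\lambda$ to be a small multiple of $\min\{1,(n^{1/4}g)^{-1}\}$.

4. *Continuous confounder: the alternative.* Choose a smooth $\psi\ge0$, not identically zero, supported in an open arc on which $\tau'\ne0$. For an integer $N$, put
$$w(u)=1+\frac{(\psi(u)\sin Nu)'}{Np(u)}.$$
   Scale $\psi$ so that $1/2\le w\le3/2$ for all $N$. Then $pw$ is a density.

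   Put $\beta_j=\frac\pi2\min\{1,(8|j|/N-1)_+\}$. Define real functions $\kappa_c$ and $\kappa_s$ by
$$\widehat\kappa_c(j)=\widehat\kappa(j)\cos\beta_j,\qquad\widehat\kappa_s(j)=\widehat\kappa(j)\sin\beta_j.$$
   Under $Q$, the confounder is $(U,\zeta)$, where $U$ has density $pw$ and $\zeta$ is an independent fair sign. Keep the functions $e_t$ and $\mu_t$. Give each proxy the conditional density
$$\kappa_c(x-u)+\zeta\,\kappa_s(x-u)/\sqrt{w(u)}.$$
   This function integrates to one. It is positive for large $N$, because $\inf\kappa>0$ and $\|\kappa_c-\kappa\|_\infty+\|\kappa_s\|_\infty\lesssim N^{1-a}$. Hence $Q\in\mathcal D$.

   For Lipschitz $f$, integration by parts gives
$$\int f\,d(\nu_Q-\nu_P)=-\frac1N\int f'(\tau)\,\tau'\,\psi\sin Nu\,du.$$
   Since $\tau$ is injective on the arc, the sign of $f'$ can be chosen pointwise. Therefore
$$W_1(\nu_P,\nu_Q)\ge\frac1N\int|\tau'|\,\psi\,|\sin Nu|\,du\gtrsim\frac1N.$$

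5. *Continuous confounder: the divergence.* Fix a value $(t,y_1,y_2)$ of $(T,Y_1,Y_2)$. Put $\gamma=pe_t\mu_t^{y_1+y_2}(1-\mu_t)^{2-y_1-y_2}$, which is smooth and positive. Under $P$, the observed density in this cell is
$$\int\gamma(u)\kappa(x_1-u)\kappa(x_2-u)\,du,$$
   and it is bounded away from zero. Under $Q$, averaging over $\zeta$ gives the density
$$\int\gamma(u)\big[w(u)\kappa_c(x_1-u)\kappa_c(x_2-u)+\kappa_s(x_1-u)\kappa_s(x_2-u)\big]du.$$
   The $(j,l)$ Fourier coefficient of the difference is
$$\widehat\kappa(j)\widehat\kappa(l)\Big[\widehat\gamma(j+l)\{\cos(\beta_j-\beta_l)-1\}+\cos\beta_j\cos\beta_l\;\widehat{\gamma(w-1)}(j+l)\Big].$$

   The second term vanishes unless $|j|,|l|\le N/4$. The function $\gamma(w-1)$ is a combination of $e^{\pm iNu}$ with uniformly smooth amplitudes. Its coefficients at frequencies $|j+l|\le N/2$ are thus $O(N^{-\infty})$, and so is the total squared contribution of this term.

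   The first term vanishes unless $\max(|j|,|l|)>N/8$. By symmetry it suffices to treat $|j|>N/8$. Put $m=j+l$. Since $\beta$ is even and $(4\pi/N)$-Lipschitz, $|\cos(\beta_j-\beta_l)-1|\lesssim m^2/N^2$. Also $1+|j|\le(1+|l|)(1+|m|)$. The total squared contribution is therefore at most a constant times
$$N^{-4}\sum_mm^4(1+|m|)^{2a}|\widehat\gamma(m)|^2\sum_{|j|>N/8}|j|^{-4a}\lesssim N^{-4a-3}.$$

   By Parseval's identity, $\chi^2(Q_O\|P_O)\lesssim N^{-4a-3}$. Take $N=\lceil Cn^{1/(4a+3)}\rceil$ with $C$ large, and apply Lemma 2. ∎

### Proof of Theorem 6

In both parts, a change in the average effect is a lower bound on the change in $W_1$.

1. *One outcome.* Split class $u_0$ by a sign $\zeta$ with $E[\zeta\mid U=u_0,T]=\frac12\mathbf 1\{T=0\}$. Give both subclasses the proxy laws of $u_0$. Give them the treated means $\mu_1(u_0)+\delta\zeta$, where $\delta=\min\{\mu_1(u_0),1-\mu_1(u_0)\}$. Only one binary outcome is seen, so the observed law is unchanged. The average effect changes by $c=\delta P(U=u_0,T=0)/2$.

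   It remains to restore full rank. Since $k<\min(d_x,d_z)$, there is a vector $x^*$ with first coordinate one outside the span of the class means of $X$. Likewise there are vectors $z_t^*$ outside the span of the class means of $Z$ in arm $t$. In the subclass $\zeta=1$, replace $X$ by $x^*$ and $Z$ by $z_T^*$, independently and each with probability $\alpha/(2n)$.

   The resulting law has $k+1$ classes and full-rank proxies, so it lies in $\mathcal M_\cup$. Its $n$-sample observed law is within total variation $\alpha$ of that of $P$. Apply Lemma 2.

2. *Unrelated proxies.* Let $m$ and $s^2$ be the conditional mean and variance of $\mu_1$ given $(X_1,X_2,T=1)$. By overlap they are defined almost surely in both arms. Take $\zeta$ as in (11) and use the confounder $(U,X_1,X_2,\zeta)$. Both proxies are functions of this confounder, so they are conditionally independent. Use the treated mean
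$$m+\sqrt{1-\lambda^2}\,(\mu_1-m)+\lambda s\zeta,$$
   which lies in $[0,1]$ for small $\lambda$.

   Given $(X_1,X_2,T=1)$, this quantity still has mean $m$ and variance $s^2$. The observed law is therefore unchanged. The average effect changes by $c_1\lambda E[s\mathbf 1\{T=0\}]+O(\lambda^2)$, which is nonzero for small $\lambda>0$. Apply Lemma 2. ∎
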